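# On Symmetric Exchanges between Pareto Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

Ehrgott's analysis of pareto bases splits the difference of two bases $B,B'$ into $n=|B\setminus B'|$ disjoint symmetric exchanges. Such a splitting need not exist, and we ask when a constant fraction of it can be saved. We prove that a minor-closed class of regular matroids guarantees $\Omega(n)$ disjoint symmetric exchanges if and only if it omits the graphic matroid of some toroidal graph and the cographic matroid of some toroidal graph. If the exchanges must be applicable in every combination, the obstruction changes: a minor-closed class of graphs guarantees $\Omega(n)$ such exchanges if and only if it omits some planar graph. Two spanning trees always admit $\Omega(\sqrt n)$ exchanges of this stronger kind, and planar examples show that this order is best possible.

## 1 Introduction

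Consider a matroid $\mathcal M$ on a finite set $\mathcal E$ with weights $w(e)\in\mathbb R_+^Q$, and put $w(X)=\sum_{e\in X}w(e)$. For vectors, $a<b$ means $a\le b$ and $a\ne b$. A basis $B$ is a *pareto basis* if no basis $A$ has $w(A)<w(B)$. A vector is *plus-minus* if it has components of both signs. Graphs may have parallel edges, and $\mathcal M(G)$ and $\mathcal M^*(G)$ are the graphic and cographic matroids of $G$. A graph is *toroidal* if it can be embedded in the torus. Other terminology follows [15].

Throughout, $B$ and $B'$ are distinct bases and $n=|B\setminus B'|$.

**Definition 1**

1. A pair $(e,f)$ with $e\in B\setminus B'$ and $f\in B'\setminus B$ is a *symmetric exchange* if $B-e+f$ and $B'-f+e$ are bases. The largest number of disjoint symmetric exchanges is denoted by $\nu$.
2. Disjoint symmetric exchanges $(e_1,f_1),\dots,(e_k,f_k)$ are *simultaneous* if, for every $J\subseteq\{1,\dots,k\}$, interchanging $e_i$ and $f_i$ for all $i\in J$ turns both $B$ and $B'$ into bases. The largest such $k$ is denoted by $\kappa$.

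Clearly $\kappa\le\nu\le n$. Ehrgott [8] states exchange properties which imply $\nu=n$ (his Proposition 4) and $\kappa=n$ (his Proposition 5). He deduces that the partial exchanges between two pareto bases have plus-minus or zero weight.

The equalities $\nu=n$ and $\kappa=n$ define base orderable and strongly base orderable matroids. It is well known that both fail in $\mathcal M(K_4)$, and a binary matroid has either property exactly when it has no $\mathcal M(K_4)$ minor, see [4]. The connectivity theorem of [8] is not affected, since it has other proofs, see [2]. We determine when the two equalities hold up to a constant factor.

**Theorem 1** *Let $\mathcal C$ be a minor-closed class of regular matroids.*

1. *If $\mathcal M(H_1)\notin\mathcal C$ and $\mathcal M^*(H_2)\notin\mathcal C$ for some toroidal graphs $H_1,H_2$, then there is $c>0$ such that $\nu\ge cn$ for all pairs of bases of members of $\mathcal C$.*
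2. *Otherwise, members of $\mathcal C$ have pairs of bases with $n$ arbitrarily large and $\nu\le2\sqrt n$.*

**Theorem 2**

1. *Any two spanning trees of a graph satisfy $\kappa\ge\sqrt n/39$. If the graph has tree-width at most $\omega$, then also $\kappa\ge n/(27(4\omega+3))$.*
2. *There are planar graphs with pairs of spanning trees for which $n$ is arbitrarily large and $\kappa\le5\sqrt n$.*

The graphs without a fixed planar minor have bounded tree-width [16]. This gives the counterpart of Theorem 1.

**Corollary 1** *In a minor-closed class of graphs, $\kappa=\Omega(n)$ holds for all pairs of spanning trees if and only if the class omits some planar graph.*

For planar graphs, therefore, Proposition 4 of [8] overstates $\nu$ by at most a constant factor, while Proposition 5 can overstate $\kappa$ by a factor of order $\sqrt n$.

Brualdi [6] proved that every element of $B\setminus B'$ belongs to a symmetric exchange. Kotlar and Ziv [12, Proposition 2.5] deduce $\nu\ge2$ for $n\ge2$. In regular matroids, $B$ and $B'$ can be interchanged by $n$ successive symmetric exchanges [3], but each of these refers to the bases left by its predecessor. Closest to our question are Hörsch, Imolay, Mizutani, Oki and Schwarcz [11, Section 5.1.3]. They consider single exchanges that can be applied to $B$ in any combination, and show that their number tends to infinity with $n$ in regular matroids but can stay bounded in binary ones. We know of no earlier linear bound on $\nu$ for planar graphs.

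Section 2 relates symmetric exchanges to multiple objectives. Section 3 proves the lower bounds of Theorem 2. The lower bound of Theorem 1 is proved for graphs in Section 4, which is the main step, and for regular matroids in Section 5. The examples of Section 6 complete both theorems.

## 2 Plus-Minus Exchanges

Symmetric exchanges are exactly the pairs for which the plus-minus conclusion of [8] holds whatever the objectives are.

**Proposition 1** *Let $e\in B\setminus B'$ and $f\in B'\setminus B$. Then $(e,f)$ is a symmetric exchange if and only if $w(e)-w(f)$ is plus-minus or zero for every $w$ that makes $B$ and $B'$ pareto bases. It suffices to consider $Q=2$.*

**Proof:**

Let $(e,f)$ be symmetric. If $w(f)<w(e)$, then $B-e+f$ dominates $B$. If $w(e)<w(f)$, then $B'-f+e$ dominates $B'$.

For the converse we may assume by symmetry that $B-e+f$ is dependent. Let $w_1$ be $0$ on $B-e$, $1$ on $f$, $2$ on $e$ and $3$ elsewhere. Let $w_2$ be $0$ on $B'$ and $1$ elsewhere. Then $B$ and $B'$ are the unique minimizers of $w_1$ and $w_2$, so both are pareto bases. But $w(e)-w(f)=(1,1)$. □

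If the pairing may depend on the weights, the conclusion can be saved for single exchanges in every matroid.

**Proposition 2** *For pareto bases $B,B'$ there is a bijection $\pi:B\setminus B'\to B'\setminus B$ such that, for every $e$, the set $B-e+\pi(e)$ is a basis and $w(e)-w(\pi(e))$ is plus-minus or zero.*

**Proof:**

Call $(e,f)$ admissible if $B-e+f$ is a basis and $w(e)<w(f)$ fails. Since $B$ is a pareto basis, $w(f)<w(e)$ fails too. So we need a perfect matching of admissible pairs.

If there is none, Hall's theorem gives $X\subseteq B\setminus B'$ and $Y\subseteq B'\setminus B$ with $|X|+|Y|>n$ and no admissible pair in $X\times Y$. By a theorem of Greene [10] (see [14, Theorem 1.2]), this inequality yields nonempty $U\subseteq X$ and $V\subseteq Y$ such that $(B\setminus U)\cup V$ and $(B'\setminus V)\cup U$ are bases. By the bijective exchange theorem of [6], $U$ and $V$ can be matched by pairs $(e,f)$ for which $B-e+f$ is a basis. All these pairs have $w(e)<w(f)$. Hence $(B'\setminus V)\cup U$ dominates $B'$, a contradiction. □

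This does not extend to two exchanges at a time.

**Example 1** Take $K_4$ and join a fifth vertex to it by parallel edges $g,g'$. Let $B$ consist of the first four edges of Table 1 and $B'$ of the last four.

Table 1: Weights for Example 1

| $e$ | [1,2] | [2,3] | [3,4] | $g$ | [1,3] | [1,4] | [2,4] | $g'$ |
|---|---|---|---|---|---|---|---|---|
| $w(e)$ | (0,10) | (10,0) | (2,8) | (2,8) | (2,8) | (6,4) | (4,6) | (0,11) |

A spanning tree has $w_1+w_2=40$ if it contains $g$, and $41$ otherwise. So $B$ is a pareto basis. Since $w_1$ is even, a tree dominating $w(B')=(12,29)$ would contain $g$ and three edges of $K_4$ of total $w_1$-weight $10$. The only two such triples are triangles, so $B'$ is a pareto basis too.

Any bijection $\pi$ for which all $B-e+\pi(e)$ are bases maps $g$ to $g'$. It also maps $[1,2]$ to $[1,3]$ or $[3,4]$ to $[2,4]$. In either case the two exchanges together change the weight by $(0,1)$.

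## 3 Simultaneous Exchanges in Graphs

Contracting $B\cap B'$ and deleting $\mathcal E\setminus(B\cup B')$ changes neither $\nu$ nor $\kappa$. In Sections 3 and 4 we therefore assume that $G$ is the union of edge-disjoint spanning trees $T_1,T_2$ on $N=n+1$ vertices. Edges $e\in T_1$ and $f\in T_2$ form a symmetric exchange exactly when $e$ lies on the $T_1$-path between the ends of $f$ and $f$ lies on the $T_2$-path between the ends of $e$.

Call a vertex *active* if it is incident with both edges of some symmetric exchange, and let $L$ be the set of active vertices. For an edge $e=[v,u]$ of $T_1$, let $\varphi_v(e)$ be the first edge of the $T_2$-path from $v$ to $u$. Define $\psi_v(f)$ in the same way for the edges $f$ of $T_2$ at $v$. Then $v$ is active if and only if $\psi_v\varphi_v$ has a fixed point. A fixed point exists whenever one of the two maps is constant. In particular, all leaves of both trees are active.

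We root both trees at the same active vertex. A path in a rooted tree is *vertical* if it is contained in a path that ends at the root.

**Lemma 1** $\kappa\ge|L|/9$.

**Proof:**

For $v\in L$ choose a symmetric exchange $(e_v,f_v)$ at $v$ and write $f_v=[v,u_v]$. The $T_1$-path from $v$ to $u_v$ begins with $e_v$. Order the children of each vertex of $T_1$ from left to right.

Give $v$ type 1 if $u_v$ is a descendant of $v$ in $T_1$. Otherwise $e_v$ joins $v$ to its parent, and $u_v$ comes after $v$ in the left-to-right postorder (type 2) or else in the right-to-left postorder (type 3).

Let $U$ be any set of vertices of one type. The edges $e_v$, $v\in U$, are distinct, since $v$ is always the upper end or always the lower end of $e_v$. We claim that replacing them by the edges $f_v$ gives a spanning tree.

- For type 1, perform the exchanges in order of increasing depth of $v$. The path from $v$ down to $u_v$ is still intact when the turn of $v$ comes, so every step gives a spanning tree.
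- For types 2 and 3, every vertex except the root has, after the replacement, an edge to a later vertex of the relevant postorder. So the new graph is connected.

Define three types with respect to $T_2$ in the same way. One of the nine combinations occurs at least $|L|/9$ times, and its exchanges are disjoint and simultaneous. □

Let $S_0$ consist of $L$ and all vertices of degree at least 3 in one of the trees. A tree has fewer such vertices than leaves, so $|S_0\setminus L|\le2|L|$. For $v\notin S_0$, the maps $\varphi_v$ and $\psi_v$ are nonconstant maps between two-element sets, hence bijections.

**Definition 2** For a vertex set $S\supseteq S_0$, the components of $T_1-S$ are called *rows* and those of $T_2-S$ are called *columns*.

**Lemma 2**

1. *Rows are vertical paths of $T_1$ and columns are vertical paths of $T_2$. There are at most $|S|$ of each.*
2. *If $v_1,\dots,v_p$ is a row, the $T_2$-path from $v_1$ to $v_p$ visits $v_1,\dots,v_p$ in this order. The same holds for columns and $T_1$.*
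3. *A row and a column share at most one vertex.*

**Proof:**

1. A vertex outside $S$ has one parent and one child in each tree. So a row is a vertical path. It is determined by the child of its lowest vertex, and this child lies in $S$. The same applies to columns.

2. Concatenate the $T_2$-paths from $v_i$ to $v_{i+1}$. As $\varphi_{v_i}$ is injective, this walk never turns back along the edge it has just used. In a tree such a walk is a path.

3. Suppose that a row and a column share $u\ne v$. Let $e$ and $f$ be their edges at $u$ that lead towards $v$. Part 2 gives $\varphi_u(e)=f$ and $\psi_u(f)=e$. So $u$ is active, a contradiction. □

**Proof of Theorem 2, part 1:**

Take $S=S_0$ and $s=|S|$. Then $s\le3|L|\le27\kappa$. Let $\Gamma$ be the bipartite graph in which a row and a column are adjacent if they meet. By Lemma 2 it has $N-s$ edges and at most $s$ nodes on each side. Hence $N\le s+s^2\le2(27\kappa)^2$, which gives the first bound.

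Now take a tree decomposition of $G$ of width at most $\omega$. In each bag, delete the vertices of $S$ and replace every other vertex by its row and its column. Rows and columns are connected in $G$, so this is a tree decomposition of $\Gamma$ of width at most $2\omega+1$. Thus $\Gamma$ has at most $2s(2\omega+1)$ edges, and $N\le(4\omega+3)s\le27(4\omega+3)\kappa$. □

## 4 Graphs without a Toroidal Grid Minor

For $t\ge3$ let $D_t$ be the Cartesian product of two cycles of length $t$. Every toroidal graph is a minor of $D_t$ for all large $t$, see [17]. Logarithms are to base 2.

**Theorem 3** *There is an absolute constant $c_0>0$ such that any two spanning trees of a graph without a $D_t$ minor satisfy $\nu\ge c_0\,n/(t^2\log t)$.*

We show that if $\nu$ is small, the rows and columns almost everywhere form a square grid, and the tree paths joining consecutive rows avoid those joining consecutive columns. These paths then close the grid to a torus.

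**Lemma 3** *Suppose that $G$ has no $D_t$ minor, and let $r\ge2$. There is a set $S\supseteq S_0$ of size*

$$s\le6(1+4\log r)\left(\nu+t^3N/\sqrt r\right)\tag{1}$$

*with the following properties.*

*(P1) No edge of a row forms a symmetric exchange with an edge of a column.*

*(P2) The vertices of each component of $G-S$ lie on one vertical path of $T_1$ and on one vertical path of $T_2$.*

**Proof:**

By König's theorem, some $\nu$ edges meet all symmetric exchanges. Their at most $2\nu$ ends include $L$. Together with $S_0$ these ends form a set of at most $6\nu$ vertices, and every superset of it satisfies (P1).

Next we apply separators recursively, as in [13]. By [1], a graph with $p$ vertices and no $K_h$ minor has at most $h^{3/2}\sqrt p$ vertices whose removal leaves components of size at most $2p/3$. Use this with $h=t^2$ until all components have at most $r$ vertices. When a component of size $p$ is split, charge $t^3/\sqrt p$ to each of its vertices. The total charge of a vertex is at most

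$$t^3r^{-1/2}\sum_{i\ge0}(2/3)^{i/2}<6t^3/\sqrt r.$$

We obtain $S'\supseteq S_0$ satisfying (P1), with $|S'|\le6(\nu+t^3N/\sqrt r)$, such that all components of $G-S'$ have at most $r$ vertices.

Finally we use heavy paths [19]. Fix a component $K$ of $G-S'$. In each tree, at every vertex with children, choose a child whose subtree contains the most vertices of $K$. Call the edges to the chosen children heavy and all other edges light. The path from a vertex of $K$ to the root has at most $\log r$ light edges, since each of them at least doubles the number of vertices of $K$ in the current subtree.

By Lemma 2.2, a row in $K$ therefore has at most $2\log r$ edges whose ends are separated by a light edge of $T_2$. Add one end of each such edge to $S'$. Treat the columns likewise, and do this for all $K$. By Lemma 2.1 the resulting set $S$ satisfies (1).

The ends of a remaining row edge in $K$ are joined by heavy edges of $T_2$. A remaining column edge is itself heavy, because its upper end has only one child. So a component of $K-S$ lies within one component of the heavy edges of $T_2$, which is a vertical path. The same holds for $T_1$. □

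Rows and columns now refer to this set $S$. By (P2) and Lemma 2.2, each row can be directed so that the successor $\alpha v$ of a vertex $v$ is a $T_2$-ancestor of $v$. Similarly, each column can be directed so that the successor $\beta v$ is a $T_1$-ancestor of $v$. The partial maps $\alpha$ and $\beta$ are injective. Call $v$ a *corner* if $\alpha\beta v$ and $\beta\alpha v$ are both defined and are equal.

**Lemma 4** *There are at least $N-7s$ corners.*

**Proof:**

We use the two tree orders as coordinates, as in the simultaneous embedding of two paths [5]. Let $K$ be a component of $G-S$ with $p$ vertices, $a$ rows and $b$ columns. By (P2) we can number its rows upwards in $T_1$ and its columns upwards in $T_2$. Place a vertex of row $i$ and column $j$ at the point $(i,j)$, and draw the edges as segments. By Lemma 2 the points are distinct, and the edges of each row or column are consecutive segments of one line.

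Suppose that a row edge $[(i,j),(i,j')]$ crosses a column edge $[(i',l),(i'',l)]$, where $j<l<j'$ and $i'<i<i''$. Then all of row $i$ lies on the $T_1$-path between the ends of the column edge. Also, all of column $l$ lies on the $T_2$-path between the ends of the row edge. This contradicts (P1), so the drawing is plane.

It has $E=2p-a-b$ edges and, by Euler's formula, $F=p-a-b+1$ bounded faces. Each bounded face has length at least 4, with equality only if it is a rectangle bounded by four edges. At most $2E-4F\le2(a+b)$ bounded faces are longer. This leaves at least $p-3(a+b)$ rectangles.

The vertex of such a rectangle with the smallest coordinates is a corner, and it determines the rectangle. Summing over $K$ gives at least $(N-s)-6s$ corners. □

For a corner $v$, let $R,R'$ be the rows of $v,\beta v$, and let $C,C'$ be the columns of $v,\alpha v$. Each of these contains one side of the 4-cycle $v,\alpha v,\alpha\beta v,\beta v$. Let $I$ be the set of vertices strictly between $R$ and $R'$ in $T_1$, and let $J$ be the set of vertices strictly between $C$ and $C'$ in $T_2$.

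For either column side of the 4-cycle, the $T_1$-path between its ends passes through all of $I$. The same holds for the row sides, $T_2$ and $J$. Hence Lemma 2.2 gives

$$I\cap(C\cup C')=\emptyset,\qquad J\cap(R\cup R')=\emptyset.\tag{2}$$

Call the corner *clean* if also $I\cap J=\emptyset$.

**Lemma 5** *At most $2s$ corners are not clean.*

**Proof:**

To each such corner assign the vertex $z\in I\cap J$ that is highest in $T_2$.

We first show that $\alpha z$ is undefined. Suppose otherwise. The vertices of the row of $z$ have degree 2 in $T_1$, so this row is contained in $I$. The $T_2$-ancestor $\alpha z$ of $z$ is not in $J$ by the choice of $z$, and it is not in $C'$ by (2). So it lies above $C'$. Then $[z,\alpha z]$ and the side of the 4-cycle in $C'$ form a symmetric exchange, contrary to (P1). Thus $z$ is in $S$ or is the last vertex of a row, which leaves at most $2s$ possibilities.

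It remains to show that two corners $v_1\ne v_2$ cannot be assigned the same $z$. Use the indices 1 and 2 for their data. The vertices $a_i=\alpha\beta v_i\in R'_i\cap C'_i$ are distinct.

Both $R'_1$ and $R'_2$ lie on the $T_1$-path from $z$ to the root, so they coincide or one is below the other. If $R'_1$ is below $R'_2$, then $R'_1\subseteq I_2$. The corresponding statements hold with the indices interchanged, and for the columns.

By Lemma 2.3 we cannot have both $R'_1=R'_2$ and $C'_1=C'_2$. If $C'_1=C'_2$ and, say, $R'_1$ is below $R'_2$, then $a_1\in I_2\cap C'_2$, contrary to (2). The case $R'_1=R'_2$ is excluded in the same way. So we may assume that $R'_1\ne R'_2$ and that $C'_1$ is below $C'_2$, which gives $C'_1\subseteq J_2$.

Case 1: $R'_1$ is below $R'_2$. Then $a_1\in I_2\cap J_2$, and $a_1$ is higher than $z$ in $T_2$. This contradicts the choice of $z$ for $v_2$.

Case 2: $R'_2$ is below $R'_1$. Then $R'_2\subseteq I_1$. The side of the second 4-cycle in $R'_2$ and the side of the first in $C'_1$ form a symmetric exchange, contrary to (P1). □

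**Proof of Theorem 3:**

Put $m=2t$ and suppose that $N>9m^2s$. We claim that there is a vertex $v$ for which all

$$v_{ij}=\alpha^j\beta^iv,\qquad 0\le i,j<m,$$

are defined and are clean corners. For a vertex $v$ that fails, take the lexicographically first failing pair $(i,j)$. Then $v_{ij}$ is defined, because the earlier vertices are corners. By Lemmas 4 and 5 it is one of at most $9s$ vertices. Since $i$, $j$ and $v_{ij}$ determine $v$, at most $9m^2s$ vertices fail. This proves the claim.

Induction on $j$ gives $\beta v_{ij}=v_{i+1,j}$ for $i<m-1$. So the $v_{ij}$ form an $m\times m$ grid in $G$, with rows $R_0,\dots,R_{m-1}$ and columns $C_0,\dots,C_{m-1}$. Let $P_1$ be the vertical path of $T_1$ formed by these rows and the gaps between them. Define $P_2$ in $T_2$ likewise. By Lemma 2.3, by (2), and because the corners are clean, $P_1$ and $P_2$ meet only in the vertices $v_{ij}$.

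We next compare directions. Let $x=v_{ij}$, $e=[x,\alpha x]$ and $f=[x,\beta x]$. Both $\varphi_x(e)$ and $\psi_x(f)$ lead from $x$ to a parent. If $f$ leads to a parent, then $\psi_x\varphi_x(e)=\psi_x(f)$ does too. If $f$ leads to a child, then so does $\psi_x\varphi_x(e)$, because $\psi_x$ is bijective. Since $\psi_x\varphi_x(e)\ne e$, exactly one of $e$ and $f$ leads to a parent. This holds for all $i,j$. Hence the $m$ rows all have the same direction along $P_1$, and the $m$ columns all have the same direction along $P_2$.

Consequently the part of $P_1$ between the grid vertices of $R_i$ and those of $R_{i+1}$ joins the sides $j=0$ and $j=m-1$ of the grid. The corresponding parts of $P_2$ join the other two sides. The interiors of all these paths avoid each other and the grid. Contract each block $\{2p,2p+1\}\times\{2q,2q+1\}$ of the grid to a vertex. This gives a $t\times t$ grid, and the paths belonging to even $i$ and even $j$ close its rows and columns to cycles. So $D_t$ is a minor of $G$, a contradiction.

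Therefore $N\le36t^2s$, and (1) yields

$$N\le216\,t^2(1+4\log r)\left(\nu+t^3N/\sqrt r\right).$$

Let $r$ be a sufficiently large fixed power of $t$, so that $432\,t^5(1+4\log r)\le\sqrt r$. Then $N\le432\,t^2(1+4\log r)\,\nu$, and $\log r=\mathcal O(\log t)$. □

## 5 Regular Matroids

We regard a simple regular matroid as a set $P$ of nonzero vectors over $GF(2)$, with span $\langle P\rangle$. For bases $A,A'$ of $P$, call $(e,f)\in A\times A'$ a *symmetric pair* if $e$ occurs in the expansion of $f$ in $A$ and $f$ occurs in the expansion of $e$ in $A'$. These are the symmetric exchanges together with the pairs $(e,e)$ for $e\in A\cap A'$. A *cover* is a subset of $P$ that meets every symmetric pair.

**Lemma 6** *Let $P$ be regular of rank $d$, with bases $A,A'$.*

1. *Every cover $Z$ satisfies $d\le|Z|^2+2|Z|$.*
2. *Let $W$ be a proper subspace of $\langle P\rangle$ with $\dim W\le2$ and $W\setminus\{0\}\subseteq P$. Then $W\setminus\{0\}$ is not a cover.*

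**Proof:**

We use the identity behind the determinant proof of symmetric exchange, see [14]. In a totally unimodular real representation of $P$, each element has coordinates in $\{0,\pm1\}$ with respect to each basis. Let $h_{ef}$ be the coefficient of $e$ in $f$ with respect to $A$, multiplied by the coefficient of $f$ in $e$ with respect to $A'$. Then $h_{ef}\ne0$ exactly for the symmetric pairs. The two coefficient matrices are inverse to each other, so all row and column sums of $(h_{ef})$ equal 1.

For a cover $Z$ put $X=A\cap Z$ and $Y=A'\cap Z$. Adding all entries gives

$$d=|X|+|Y|-\sum_{e\in X,\,f\in Y}h_{ef}.\tag{3}$$

This proves part 1.

Now suppose that $Z=W\setminus\{0\}$ is a cover. There is some $e\in A\setminus X$. It belongs to a symmetric pair $(e,f)$, and then $f\in Y\setminus\langle X\rangle$. So $Y\not\subseteq\langle X\rangle$, and likewise $X\not\subseteq\langle Y\rangle$. This forces $\dim W=2$, $X=\{p\}$ and $Y=\{q\}$ with $p\ne q$. By (3), $h_{pq}=2-d<0$.

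Changing signs of real vectors does not affect $h_{pq}$, so we may assume that the third element of $Z$ is represented by $p-q$. If $a$ and $b$ are the two factors of $h_{pq}$, then $1-a$ and $b-1$ are coordinates of $p-q$ with respect to $A$ and $A'$. Hence $a,b\ge0$, a contradiction. □

Seymour's theorem [18], in the form of [15, Theorem 13.1.1], says that every regular matroid is built by 1-, 2- and 3-sums from graphic matroids, cographic matroids and copies of $R_{10}$, each isomorphic to one of its minors. Conversely, these sums preserve regularity. We need a tree form of this theorem, similar to the one in [7].

**Lemma 7** *For every regular $P$ there are a tree $\mathcal T$ and sets $P_x\subseteq\langle P\rangle\setminus\{0\}$, one for each node $x$, with the following properties.*

1. *Each $P_x$ is graphic, cographic or a copy of $R_{10}$, and is isomorphic to a minor of $P$.*
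2. *The union of the $P_x$ is regular and contains $P$.*
3. *For each edge $g=[x,y]$ of $\mathcal T$, the spaces spanned by the sets on its two sides meet in a space $W_g$ with $\dim W_g\le2$ and $W_g\setminus\{0\}\subseteq P_x\cap P_y$.*
4. *If $x$ is a leaf with edge $g$, then $W_g\ne\langle P_x\rangle$.*

**Proof:**

Follow the construction in Seymour's theorem, identifying parallel elements and retaining the shared elements of each sum. These elements are spanned by the others. Retaining them preserves regularity, since it amounts to adding parallel copies before the sum is taken.

For each sum, represent the two parts so that their spans meet in the span of the shared set. Join the trees of the two parts at nodes whose sets contain the shared set. The new edge satisfies property 3, and the spaces $W_g$ of the old edges do not change.

We must check that a triangle contained in $\bigcup P_x$ lies in a single $P_x$. For any edge $g$, two of its vectors lie on the same side. The third lies on that side too, for if it lies on the other side it belongs to $W_g$. Direct $g$ towards a side containing the triangle. By property 3, the set at a sink contains the triangle.

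Finally, repeatedly delete leaves $x$ with $P_x\subseteq W_g$. This gives property 4 and preserves the others. □

Fix bases $A,A'$ of $P$ and a cover $Z$. For a subtree $\mathcal S$ of $\mathcal T$, put $P_{\mathcal S}=\bigcup_{x\in\mathcal S}P_x$. Let $\partial\mathcal S$ be the union of the sets $W_g\setminus\{0\}$ over the edges $g$ leaving $\mathcal S$, and put $Z_{\mathcal S}=(Z\cap P_{\mathcal S})\setminus\partial\mathcal S$. By property 3, a vector of $Z_{\mathcal S}$ lies in no $P_y$ with $y\notin\mathcal S$.

**Lemma 8** *The set $Z_{\mathcal S}\cup\partial\mathcal S$ is a cover for some pair of bases of $P_{\mathcal S}$.*

**Proof:**

Partition $A$ into $A^0=A\cap P_{\mathcal S}$ and sets $A^g$, where $A^g$ consists of the remaining vectors that lie beyond the leaving edge $g$. Let $A_{\mathcal S}$ consist of $A^0$ and a basis of each space $\langle A^g\rangle\cap W_g$. This is an independent subset of $P_{\mathcal S}$.

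Expand $u\in\langle P_{\mathcal S}\rangle$ in $A$ as $u=u_0+\sum_gu_g$, with $u_0\in\langle A^0\rangle$ and $u_g\in\langle A^g\rangle$. Then $u_g$ lies in the spans of both sides of $g$, hence in $W_g$. So $A_{\mathcal S}$ is a basis of $P_{\mathcal S}$, and the coefficients of $u$ on $A^0$ are the same in $A_{\mathcal S}$ as in $A$.

Construct $A'_{\mathcal S}$ likewise. A symmetric pair of $A_{\mathcal S},A'_{\mathcal S}$ that avoids $\partial\mathcal S$ is then a symmetric pair of $A,A'$, so it meets $Z_{\mathcal S}$. □

**Proof of Theorem 1, part 1:**

Choose $t$ such that $\mathcal C$ contains neither $\mathcal M(D_t)$ nor $\mathcal M^*(D_t)$. Passing to the dual matroid and the complementary bases preserves $n$ and $\nu$. So Theorem 3 applies to the graphic and the cographic members of $\mathcal C$. A cover meets all symmetric exchanges and also contains all common elements of the two bases. Hence there is $\gamma=\gamma(t)\ge5$ such that, in each simple graphic or cographic member of $\mathcal C$, the rank is at most $\gamma$ times the size of any cover. The same holds for $R_{10}$, which has rank 5.

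Given $B,B'$, pass to a minor in which they are disjoint, and let $P$ be its simplification. It has rank $n$. By König's theorem, the images $A,A'$ of the two bases have a cover $Z$ with $|Z|\le\nu$. Apply Lemma 7. If $\mathcal T$ has one node, then $n\le\gamma\nu$ and we are done.

Otherwise mark, for each vector of $Z$, one node whose set contains it. For a leaf $x$, Lemmas 8 and 6.2 show that $Z_{\{x\}}\ne\emptyset$. So all leaves are marked, and there are at most $\nu$ of them. Mark also all nodes of degree at least 3.

There are now at most $2\nu$ marked nodes. Suppressing the unmarked nodes, which have degree 2, leaves a tree with fewer than $2\nu$ edges. So the degrees of the marked nodes sum to at most $4\nu$, and the unmarked nodes form at most $2\nu$ paths.

For a marked node $x$, Lemma 8 shows that $P_x$ has rank at most $\gamma(|Z_{\{x\}}|+3\deg x)$. The sets $Z_{\{x\}}$ are disjoint, so these ranks sum to at most $13\gamma\nu$. For each of the unmarked paths $\mathcal S$ we have $Z_{\mathcal S}=\emptyset$ and $|\partial\mathcal S|\le6$. By Lemmas 8 and 6.1, $P_{\mathcal S}$ has rank at most 48. Altogether

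$$n\le(13\gamma+96)\,\nu.$$

□

## 6 Toroidal and Planar Examples

In both examples $T_1$ and $T_2$ are Hamiltonian paths on a set of pairs $(i,j)$. Here row $i$ and column $j$ mean the vertices with first coordinate $i$ and second coordinate $j$, respectively. Edges within a row or column are *grid edges*, and the others are *links*.

**Example 2** Take all $(i,j)$ with $1\le i,j\le m$, so that $n=m^2-1$. Let $T_1$ visit rows $1,\dots,m$ in turn, each in order of increasing $j$. Let $T_2$ visit columns $1,\dots,m$ in turn, each in order of decreasing $i$. This pair of orders is the familiar extremal example for the Erdős–Szekeres theorem [9].

The links of $T_1$ join two opposite sides of the grid in an order-preserving way, and the links of $T_2$ do the same for the other two sides. So the graph is toroidal.

Suppose that the grid edge $e=[(i,j),(i,j+1)]$ and the grid edge $f=[(i',j'),(i'+1,j')]$ form a symmetric exchange. Then $i\in\{i',i'+1\}$ and $j'\in\{j,j+1\}$. Since $e$ lies on the $T_1$-path between the ends of $f$, either $i'=i$ and $j'=j$, or $i'=i-1$ and $j'=j+1$. But the $T_2$-path between the ends of $e$ uses column $j$ only in rows up to $i$, and column $j+1$ only in rows from $i$ on. In both cases it misses $f$.

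So every symmetric exchange contains a link, and $\nu\le2(m-1)\le2\sqrt n$. The dual matroid has a pair of bases with the same $n$ and $\nu$. This proves part 2 of Theorem 1.

By Theorem 3, planar graphs cannot have $\nu=o(n)$. Our last example shows that their many symmetric exchanges can still obstruct each other.

**Example 3** Take all $(i,j)$ with $1\le i,j\le2k$ and $i\equiv j\pmod 2$, so that $n=2k^2-1$. Let $T_1$ visit rows $1,\dots,2k$ in turn, the odd rows with increasing $j$ and the even rows with decreasing $j$. Let $T_2$ visit columns $1,\dots,2k$ in turn, the odd columns with decreasing $i$ and the even columns with increasing $i$. Where both paths join the same two vertices we use parallel edges.

The grid edges form two $k\times k$ grids, an odd one and an even one. There are $2(2k-1)$ links:

$$[(i,2k-1),(i+1,2k)]\quad(i\text{ odd}),\qquad[(i,2),(i+1,1)]\quad(i<2k\text{ even}),$$

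$$[(1,j),(2,j+1)]\quad(j\text{ odd}),\qquad[(2k,j),(2k-1,j+1)]\quad(j<2k\text{ even}).$$

Draw the odd grid on the top face of a cube and the even grid directly below it on the bottom face. Each of the four families of links joins corresponding sides in an order-preserving way, so it can be drawn on one side face. Hence the graph is planar.

The orders that $T_1$ and $T_2$ induce on the odd grid are those of Example 2. The same is true for the even grid after reflecting $j$ and reading $T_2$ backwards. So no symmetric exchange consists of two edges of the same grid.

If a symmetric exchange $(e,f)$ contains no link and $e$ lies in row $i$, then $f$ belongs to the other grid and has its ends in rows $i-1$ and $i+1$. Two such exchanges $(e,f)$ and $(e',f')$ with the same $i$ cannot be simultaneous, because performing both in $T_1$ cuts off the part of row $i$ between $e$ and $e'$. A simultaneous family therefore has at most one link-free exchange in each row, and

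$$\kappa\le2k+2(2k-1)=6k-2\le5\sqrt n.$$

This proves part 2 of Theorem 2.
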